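# The Orbit and Spacings Slice Samplers

Claude

*Autonomous unpublished manuscript*

On spherically symmetric log-concave densities, the relaxation time of the polar slice sampler is bounded independently of dimension. This paper asks what can be gained from a smaller symmetry group, when the sampler's factor $f_0$ may depend on the group but not on the target. For log-concave densities invariant under a compact group of orthogonal maps whose largest orbits have codimension $k$, we give a factor with relaxation time at most $k+1$. For permutations of the coordinates of $\mathbf R^d$ this bound is $d+1$, but much more is possible. We construct a factor with relaxation time at most $Cd^{1/5}$ on every exchangeable log-concave density, and we prove that every factor has relaxation time at least $cd^{1/5}$ on some i.i.d. log-concave density. The bound $Cd^{1/5}$ uses the recently proved Kannan–Lovász–Simonovits inequality. All results count iterations of the exact sampler, and ignore the cost of an iteration.

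## 1. Introduction.

The simple slice sampler (Roberts and Rosenthal, 1999; Neal, 2003) is a Markov chain Monte Carlo algorithm built on a factorisation $\pi=f_0f_1$ of the target density. Its speed depends heavily on the factorisation (see also Mira and Tierney, 2002). Roberts and Rosenthal (2002) observed that the *uniform* factor $f_0\equiv1$ deteriorates with the dimension $d$. They proved that the *polar* factor $f_0(x)=|x|^{-(d-1)}$ converges from suitable starting points within 525 iterations, for every spherically symmetric log-concave target.

These findings have since been sharpened in terms of the relaxation time, the reciprocal of the spectral gap. Natarovskii, Rudolf, and Sprungk (2021) bound it by $d+1$ for the uniform factor, under a concavity condition on the volumes of the level sets. Rudolf and Schär (2024) bound it by 2 for the polar factor, on smooth spherically symmetric log-concave targets. Schär (2023) treats other powers of $|x|$, including some asymmetric targets, and Rudolf and Schär (2026) treat an implementable version of the polar sampler under spherical symmetry.

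The polar factor uses nothing about the target except its symmetry. This suggests a question. *Suppose we know only that the target is log-concave and has a given symmetry group. Which factor should we use, and how fast can the sampler be?* The factor must be chosen before the target, since otherwise $f_0=\pi$ gives independent draws.

Our first answer applies to every compact group of orthogonal maps. If its largest orbits have codimension $k$, then dividing by the volume of the orbit gives relaxation time at most $k+1$ (Theorem 3). For log-concave targets, the bounds 2 and $d+1$ above are the two extreme cases.

This gains nothing from a finite group, and for the group of sign changes no factor can improve on order $d$. Our main result is that permutations behave quite differently. Call $\pi$ *exchangeable* if it is invariant under permutations of the coordinates, and write $\tau(f_0,\pi)$ for the relaxation time. We prove in Theorems 9 and 10 that

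$$c\,d^{1/5}\;\le\;\inf_{f_0}\ \sup_{\pi\text{ exchangeable, log-concave}}\tau(f_0,\pi)\;\le\;C\,d^{1/5}.\tag{1}$$

The upper bound is achieved by an explicit factor, and needs no smoothness, independence, or centring. The uniform and polar factors both have worst case at least of order $d$ on this class. We know of no earlier bound of smaller order than $d$ for the class, and of no earlier lower bound covering all factors.

The exponent comes from shape-constrained estimation. With $d$ observations, the risk in log-concave density estimation (Kim and Samworth, 2016) and in concave regression (Chatterjee, 2016) has order $d^{-4/5}$, which is $d^{1/5}$ in total. Estimates of this kind control the *size* of $\log f_1$. To obtain (1) we must also show that its *fluctuations* have order at most $d^{1/10}$, and that its distribution has no bottleneck.

Section 2 relates the relaxation time to the distribution of $\log f_1$. Section 3 treats general compact groups. The factor for exchangeable targets is constructed in Section 4 and analysed in Section 5. Section 6 proves the lower bound, and Section 7 discusses what remains open.

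## 2. The slice sampler and its relaxation time.

Throughout, $d\ge2$, $\pi$ is a probability density on $\mathbf R^d$, and $c,C$ are positive universal constants which may change from line to line. A *factor* is a measurable function $f_0$ which is positive and finite almost everywhere. It need not be integrable. Put $f_1=\pi/f_0$. Given $X_n$, the sampler proceeds as follows:

(i) draw $Y_{n+1}$ uniformly from $(0,f_1(X_n))$;

(ii) draw $X_{n+1}$ from the density proportional to $f_0\,\mathbf 1_{\{f_1\ge Y_{n+1}\}}$.

The transition operator is self-adjoint and non-negative on $L^2(\pi)$. Let $\tau=\tau(f_0,\pi)$ be the reciprocal of its spectral gap. Then every square-integrable functional has auto-correlation time at most $2\tau-1$. If $X_0$ has density at most $\omega\pi$, the total variation distance to stationarity after $n$ steps is at most $\frac12\sqrt\omega\,e^{-n/\tau}$.

Let $(X,Y)$ be a stationary pair, and set

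$$H=-\log f_1(X),\qquad T=-\log Y=H+E,$$

where $E$ is standard exponential and independent of $X$. The chains $\{X_n\}$ and $\{Y_n\}$ have the same gap (Rudolf and Schär, 2024, Theorem 3.2). Hence $\tau$ is the smallest constant such that

$$\operatorname{Var}u(T)\le\tau\,\mathbf E\operatorname{Var}(u(T)\mid X)\tag{2}$$

for all square-integrable $u$, or equivalently for all $u\in C_c^\infty(\mathbf R)$.

Following Dümbgen, Kolesnyk, and Wilke (2017), call $T$ *bi-log-concave* if $\mathbf P(T\le t)$ and $\mathbf P(T\ge t)$ are both log-concave in $t$. The isoperimetric property of such laws used below is due to Saumard (2019).

**Proposition 1.** *For any factor and any target:*

*(a) $\tau\ge1+\operatorname{Var}H$.*

*(b) If $u\in C_c^\infty(\mathbf R)$ and $U(h)=\mathbf Eu(h+E)$, then $u=U-U'$ and $\mathbf E\operatorname{Var}(u(T)\mid X)=\mathbf E\,U'(T)^2$.*

*(c) If $T$ is bi-log-concave, and $\mathbf P(|H-h_0|\le b)\ge\frac12$ for some $h_0$ and some $b\ge1$, then $\tau\le(1+24b)^2$.*

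**Proof.** For (a), apply (2) to $u(t)=\max(-M,\min(t,M))$. Since $u$ is 1-Lipschitz, the conditional variance is at most $\operatorname{Var}E=1$. Now let $M\to\infty$.

For (b), differentiating $U(h)=e^h\int_h^\infty u(t)e^{-t}dt$ gives $u=U-U'$. Thus $u^2=U^2-(U^2)'+(U')^2$, and integration by parts gives $\mathbf Eu(h+E)^2=U(h)^2+\mathbf EU'(h+E)^2$.

For (c), let $T$ have distribution function $F$, with right derivative $q$ and median $t_0$, and put $\lambda=2q(t_0)$. Where $0<F<1$, the ratio $q/F$ is non-increasing and $q/(1-F)$ is non-decreasing. Comparing with their values at $t_0$ gives

$$\lambda\min(F,1-F)\le q\le\lambda .$$

Since $\mathbf P(h_0-b\le T\le h_0+b+1)\ge\frac14$, the second inequality gives $\lambda\ge1/(12b)$. By Cheeger's inequality on the line (Bobkov and Houdré, 1997), the first gives $\operatorname{Var}U(T)\le4\lambda^{-2}\mathbf EU'(T)^2$. As $u=U-U'$, we obtain $\operatorname{Var}u(T)\le(1+2/\lambda)^2\,\mathbf EU'(T)^2$, and (b) completes the proof. ∎

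We shall use the following known results. Here $\gamma$ is the standard Gaussian density, $\|\cdot\|$ is the Hilbert–Schmidt norm, and $\|\cdot\|_2$ is the $L^2$ norm. The *Poincaré constant* of a density is the smallest $\beta$ such that $\operatorname{Var}F\le\beta\,\mathbf E|\nabla F|^2$ for all locally Lipschitz, square-integrable $F$.

**Proposition 2.** *(a) (Prékopa, 1973.) Integrating a log-concave function over some of its variables gives a log-concave function.*

*Now let $\rho=e^{-V}$ be a density on $\mathbf R^N$ with $V$ smooth and convex, and let $\mathcal L\phi=\Delta\phi-\nabla V\cdot\nabla\phi$.*

*(b) (See Cordero-Erausquin, Fradelizi, and Maurey, 2004.) For $\phi\in C_c^\infty$,*
$$\mathbf E_\rho(\mathcal L\phi)^2=\mathbf E_\rho\big[\|\nabla^2\phi\|^2+\nabla\phi\cdot\nabla^2V\,\nabla\phi\big].$$
*The functions $\mathcal L\phi$ are dense among the mean-zero functions in $L^2(\rho)$. Hence, if $F\in L^2(\rho)$ and $\mathbf E_\rho[F\mathcal L\phi]\le b\|\mathcal L\phi\|_2$ for all such $\phi$, then $\operatorname{Var}_\rho F\le b^2$.*

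*(c) (Caffarelli, 2000.) If $\nabla^2V\ge\alpha I$ with $\alpha>0$, the optimal transport map $S$ from $\gamma$ to $\rho$ is Lipschitz. Almost everywhere, $DS$ is symmetric, $0<DS\le\alpha^{-1/2}I$, and $\gamma=(\rho\circ S)\det DS$. In particular $\operatorname{Cov}(\rho)\le I/\alpha$.*

*(d) (The Kannan–Lovász–Simonovits inequality; Bizeul, Klartag, and Lehec, 2026, Theorem 1.1.) The Poincaré constant of $\rho$ is at most $C$ times the largest eigenvalue of $\operatorname{Cov}(\rho)$.*

We need (d) only for densities invariant under sign changes of the coordinates. That case was proved earlier by Mikulincer and Zadik (2026).

Call $\pi=e^{-V}$ *regular* if $V$ is smooth, its derivatives grow at most polynomially, and its Hessian lies between two positive multiples of $I$. If $\pi$ is log-concave, then $e^{-\epsilon|x|^2}(\pi*N(0,\epsilon I))$, once normalised, is regular and has every orthogonal symmetry of $\pi$. It converges to $\pi$ almost everywhere and in $L^1$ as $\epsilon\to0$. For a fixed factor, the corresponding $H$ and $T$ therefore converge in distribution.

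## 3. The orbit factorisation.

Let $G$ be a closed subgroup of $O(d)$ whose largest orbits have dimension $d-k$. Let $A_1,A_2,\ldots$ be a Hilbert–Schmidt orthonormal basis of its Lie algebra, and set

$$\Gamma(x)=\sum_i(A_ix)(A_ix)^{\mathsf T}.$$

The range of $\Gamma(x)$ is the tangent space to the orbit of $x$. Let $v(x)\ge0$ be the square root of the product of the $d-k$ largest eigenvalues of $\Gamma(x)$. For almost every $x$, this is a constant multiple of the volume of the orbit. The function $v^2$ is a non-zero $G$-invariant polynomial, so $v>0$ almost everywhere.

The *orbit factor* is $f_0=1/v$. It is the polar factor when $G=O(d)$, and the uniform factor when $G$ is finite.

**Theorem 3.** *If $\pi$ is log-concave and $G$-invariant, then $\tau(1/v,\pi)\le k+1$.*

**Proof.** Take $u$ and $U$ as in Proposition 1(b). Since $\operatorname{Var}u(T)=\operatorname{Var}U(H)+\mathbf EU'(T)^2$, it suffices to prove that

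$$\operatorname{Var}U(H)\le k\,\mathbf EU'(T)^2.\tag{3}$$

Both $U$ and $U'$ are bounded and continuous, so we may assume that $\pi=e^{-V}$ is regular. Regard $H=V-\log v$ as a function of $x$. Its sublevel sets are compact subsets of $\{v>0\}$.

Let $\phi\in C_c^\infty$ be $G$-invariant. Then $\nabla\phi$ commutes with $G$, and differentiating along $G$ gives $A_i\nabla\phi=(\nabla^2\phi)A_ix$. Hence the derivative of $\Gamma$ in the direction $\nabla\phi$ is $\dot\Gamma=(\nabla^2\phi)\Gamma+\Gamma\,\nabla^2\phi$. On $\{v>0\}$ the rank of $\Gamma$ is constant. Writing $\Gamma^+$ for its pseudo-inverse and $P$ for the projection onto its range, we obtain

$$\nabla\log v\cdot\nabla\phi=\tfrac12\operatorname{tr}(\Gamma^+\dot\Gamma)=\operatorname{tr}(P\,\nabla^2\phi).\tag{4}$$

Let $U_1(h)=\mathbf EU'(h+E)$, so that $(e^{-h}U_1)'=-e^{-h}U'$. Both $U$ and $U_1$ vanish for large $h$, so we may integrate by parts twice without boundary terms. Using $\pi=e^{-H}/v$ and (4),

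$$\mathbf E[U(H)\mathcal L\phi]=\int\nabla\big(e^{-H}U_1(H)\big)\cdot\frac{\nabla\phi}{v}\,dx=-\mathbf E\big[U_1(H)\operatorname{tr}\big((I-P)\nabla^2\phi\big)\big].$$

The projection $I-P$ has rank $k$, and $\|U_1(H)\|_2\le\|U'(T)\|_2$ by Jensen's inequality. The identity in Proposition 2(b) therefore gives

$$\mathbf E[U(H)\mathcal L\phi]\le\sqrt k\,\|U'(T)\|_2\,\|\mathcal L\phi\|_2 .$$

Averaging an arbitrary $\phi$ over $G$ preserves the left side and does not increase the right side. So the inequality holds for all $\phi\in C_c^\infty$, and (3) follows. ∎

**Remarks.**

1. For example, a log-concave density on $n\times p$ matrices which depends only on the singular values has $\tau\le\min(n,p)+1$, although $d=np$.
2. The proof adapts the $L^2$ method of Nguyen (2014), which yields the bound $\operatorname{Var}\log\pi(X)\le d$ for log-concave $\pi$ (see also Fradelizi, Madiman, and Wang, 2016).

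## 4. The spacings factorisation.

We now turn to exchangeable targets. Neither standard factor does well on all of them. For $\pi\propto e^{-|x|}$ the uniform factor has $\operatorname{Var}H=d$. For the uniform density on $[-1,1]^d$, the central limit theorem shows that the polar factor has $\operatorname{Var}H\ge(\frac15-o(1))d$. By Proposition 1(a), both relaxation times are at least of order $d$.

Two observations motivate a better choice. First, apart from one power of $|x|$, the polar factor is the upper envelope $\sup_\lambda\lambda^de^{-\lambda|x|}$ of a family of simple targets. Such envelopes are familiar in universal coding (Shtarkov, 1987). Second, the spacings of a sorted i.i.d. sample from a log-concave density resemble independent exponentials, with rates that are concave in the rank. We shall take an envelope of these exponential densities.

Let $x_{(1)}\ge\dots\ge x_{(d)}$ be the sorted coordinates of $x$, let $\bar x$ be their mean, and let $g_j=x_{(j)}-x_{(j+1)}$. For $w\in\mathbf R^{d-1}$ put $w_0=w_d=0$ and

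$$(Kw)_j=2w_j-w_{j-1}-w_{j+1}.$$

The matrix $K$ is symmetric, and the entries of $K^{-1}$ lie in $(0,d)$. Let

$$\mathcal W=\{w\in(0,\infty)^{d-1}:Kw\ge0\}$$

be the cone of positive concave sequences. By Hölder's inequality, $\mathcal W$ is closed under weighted geometric means.

Partition $\{1,\dots,d-1\}$ into *blocks*, namely the non-empty sets

$$\{j\le d/2:\ 2^i\le j<2^{i+1}\},\qquad\{j>d/2:\ 2^i\le d-j<2^{i+1}\},\qquad i\ge0 .$$

The *spacings factor* is

$$f_0^*(x)=e^{-\Phi(g)},\qquad\Phi=\sum_B\Phi_B,\qquad\Phi_B(g)=\inf_{w\in\mathcal W}\sum_{j\in B}(w_jg_j-\log w_j).\tag{5}$$

Evaluating it requires a sort and one convex programme for each block.

We record some elementary properties. A block $B$ of length $L$ has $L\le\min(j,d-j)$ for all $j\in B$. For $w\in\mathcal W$ and $j\in B$, concavity then gives $|w_{j\pm1}-w_j|\le w_j/L$. Consequently

$$\max_Bw\le2\min_Bw,\qquad\sum_{j\in B}(Kw)_j\le\frac4L\min_Bw .\tag{6}$$

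Write $y\preceq y'$ if $w\cdot y\le w\cdot y'$ for all $w\in\mathcal W$. Equivalently, $K^{-1}y\le K^{-1}y'$ in every coordinate.

The restrictions to $B$ of the sequences in $\mathcal W\cup\{0\}$ form a polyhedral cone. So for $g>0$ the infimum in (5) is attained, at some $\hat w$ which is unique on $B$. Put $p_j=1/\hat w_j$ for $j\in B$. Perturbing $\hat w$ to $(1\pm\epsilon)\hat w$ and to $\hat w+\epsilon w$ shows that

$$\sum_{j\in B}\hat w_jg_j=L,\qquad p\mathbf 1_B\preceq g\mathbf 1_B,\qquad\Phi_B(g)=\sum_{j\in B}\log(ep_j).\tag{7}$$

Now let $\pi=e^{-V}$ be exchangeable and log-concave. We have $(K^{-1}g)_j=\sum_{i\le j}(x_{(i)}-\bar x)$. Thus if $x'$ and $x$ have the same mean and $g'\preceq g$, then $x'$ is majorised by $x$. It is therefore a convex combination of permutations of $x$ (Marshall and Olkin, 1979), so $V(x')\le V(x)$.

Writing $V$ as a function of $(\bar x,g)$, we see that $(\bar X,g)$ has density proportional to $e^{-V(\bar x,g)}$ on $\mathbf R\times[0,\infty)^{d-1}$. Here $V$ is convex, and non-decreasing in $g$ for $\preceq$. In particular it is non-decreasing in each $g_j$.

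**Lemma 4.** *If $\pi$ is exchangeable and log-concave, and $f_0=f_0^*$, then $T$ is bi-log-concave.*

**Proof.** The function $\Phi$ is concave, being a sum of infima of affine functions. On the other hand, with exponentials and logarithms taken coordinatewise,

$$\Phi_B(e^z)=\inf_{y\in\log\mathcal W}\sum_{j\in B}\big(e^{y_j+z_j}-y_j\big).$$

The sum is jointly convex and $\log\mathcal W$ is a convex set, so $\Phi(e^z)$ is convex in $z$.

Now $T=V+E-\Phi$. Writing $s$ for the value of $V+E$, and substituting $g=e^z$ in the second line,

$$\begin{aligned}\mathbf P(T\le t)&\propto\int e^{-s}\,\mathbf 1\{V(\bar x,g)\le s\le t+\Phi(g)\}\,d\bar x\,dg\,ds,\\ \mathbf P(T\ge t)&\propto\int e^{-s+\sum z_j}\,\mathbf 1\{s\ge V(\bar x,e^z),\ s\ge t+\Phi(e^z)\}\,d\bar x\,dz\,ds.\end{aligned}$$

The function $V(\bar x,e^z)$ is convex, because $V$ is convex and non-decreasing in each $g_j$. So both integrands are log-concave jointly in $t$ and the variables of integration, and Proposition 2(a) applies. ∎

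The exponential substitution is standard for densities invariant under sign changes; see Cordero-Erausquin et al. (2004).

## 5. Theoretical analysis.

In this section $\pi$ is exchangeable and log-concave, and $f_0=f_0^*$. By Proposition 1(c) and Lemma 4, it remains to confine $H$ to a window of width $Cd^{1/10}$.

Let $\mu$ be the density of the spacings $g$ under $\pi$. It is log-concave, and non-increasing for $\preceq$. We first show that the envelope (5) nearly dominates $\mu$, however dependent the spacings may be.

**Lemma 5.** *For all $g>0$, we have $\log\mu(g)+\Phi(g)\le Cd^{1/5}$.*

**Proof.** For $y\in\mathbf R^{d-1}$, let $\mathcal V(y)$ be the volume of $\{g'\ge0:g'\preceq y\}$. This function is non-decreasing for $\preceq$, and log-concave by Proposition 2(a). Since $\mu$ is non-increasing, $\mu(g)\mathcal V(g)\le1$. Define $p$ on every block by (7), so that $p\preceq g$. It suffices to prove that

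$$\log\mathcal V(p)\ge\sum_j\log(ep_j)-Cd^{1/5}.\tag{8}$$

For a block $B$ of length $L$, let $\epsilon_B=C_1L^{-4/5}$, with $C_1$ chosen below. Put $p'_j=p_j/(1+\epsilon_B)$ for $j\in B$. Let $\xi$ have independent exponential coordinates with means $p_j'$. For each block we construct a discrete random vector $\eta^B$, a function of $\xi$, such that

$$(\xi-p')\mathbf 1_B\preceq\eta^B,\qquad\mathbf E\eta^B\preceq\epsilon_B\,p'\mathbf 1_B,\qquad\operatorname{Ent}(\eta^B)\le C(L^{1/5}+\log d),\tag{9}$$

where Ent denotes Shannon entropy.

Fix $B$. By (6) we may choose units so that $\frac12\le p'_j\le1$ on $B$. Let $D=(\xi-p')\mathbf 1_B$, extended by zero to all integers, and let $A=K^{-1}D$ and $\ell=\lceil L^{4/5}\rceil$. Choose nodes $t_0<\dots<t_M$ running from the first point of $B$ to the last, with all steps equal to $\ell$ except possibly a shorter final one. Then $M\le2L^{1/5}$. Put

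$$R_i=\sum_{|j-t_i|\le\ell}\ \Big|\sum_{t_i-\ell\le j'\le j}D_{j'}\Big| .$$

By independence, $\mathbf ER_i\le C\ell^{3/2}$. Summing $KA=D$ twice shows that, for $|j-t_i|\le\ell$, the sequence $A_j$ is within $R_i$ of an affine function. Hence, between $t_i$ and either neighbouring node, $A$ is within $2R_i$ of its chord.

Let $z_i=\lceil\ell^{-3/2}(A_{t_i}+2R_i)\rceil$. Let $\tilde A$ be the piecewise linear sequence taking the values $\ell^{3/2}z_i$ at the nodes and vanishing at $0$ and $d$. Since $A$ is affine on $[0,t_0]$ and on $[t_M,d]$, we have $\tilde A\ge A$ everywhere. So $\eta^B=K\tilde A$ has the first property in (9).

Next, $\mathbf EA=0$. Thus $\mathbf E\tilde A\le C\ell^{3/2}\chi$, where $\chi$ equals 1 on $B$ and falls linearly to zero at $0$ and $d$. For $w\in\mathcal W$, it follows from (6) that

$$w\cdot\mathbf E\eta^B\le C\ell^{3/2}\,w\cdot K\chi=C\ell^{3/2}\Big(\frac{w_{t_0}}{t_0}+\frac{w_{t_M}}{d-t_M}\Big)\le CL^{-4/5}\sum_{j\in B}w_jp'_j .$$

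The last constant does not depend on $C_1$. Choosing $C_1$ equal to it gives the second property.

Finally, $\eta^B$ is determined by $z_0,z_1,z_M$ and the second differences $z_{i+1}-2z_i+z_{i-1}$ for $1\le i\le M-2$. We have $\mathbf E|z_i|\le Cd^2$. Each second difference has expected absolute value at most $C$, because $|A_{t_{i+1}}-2A_{t_i}+A_{t_{i-1}}|\le4R_i$. An integer-valued variable $Z$ has entropy at most $C\log(2+\mathbf E|Z|)$, so the third property follows.

Now put $\eta=\sum_B\eta^B$. Then $\xi\preceq p'+\eta$ and $p'+\mathbf E\eta\preceq p$. Summing over the dyadic blocks gives $\operatorname{Ent}(\eta)\le Cd^{1/5}$. Given $\eta$, the vector $\xi$ lies in a set of volume $\mathcal V(p'+\eta)$. The differential entropy of $\xi$ therefore satisfies

$$\sum_j\log(ep_j')\le\operatorname{Ent}(\eta)+\mathbf E\log\mathcal V(p'+\eta)\le Cd^{1/5}+\log\mathcal V(p),$$

by Jensen's inequality. Since $\sum_B|B|\log(1+\epsilon_B)\le Cd^{1/5}$, this proves (8). ∎

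The next lemma converts a bound on the mean of a log-likelihood ratio into a bound on its variance. Its proof combines the transport identity of Talagrand (1996) with Gaussian localisation (see Klartag and Lehec, 2024).

**Lemma 6.** *Let $\rho=e^{-V}$ be a density on $\mathbf R^N$, with $V$ smooth and convex and with Poincaré constant $\beta$. Then $\Lambda=\log(\rho/\gamma)$ satisfies*
$$\operatorname{Var}_\rho\Lambda\le4(\beta+2)\,\mathbf E_\rho\Lambda .$$

**Proof.** Suppose first that $\nabla^2V\ge\frac12I$. Let $Z\sim\gamma$, and let $S=S(Z)$ be as in Proposition 2(c). The Jacobian equation and Gaussian integration by parts give

$$\begin{aligned}\mathbf E_\rho\Lambda&=\mathbf E\big[\tfrac12|S-Z|^2+\operatorname{tr}(DS-I)-\log\det DS\big]\\&\ge\tfrac14\,\mathbf E\big[2|S-Z|^2+\|DS-I\|^2\big],\end{aligned}$$

since $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$ for $0<\lambda\le\sqrt2$. For $\phi\in C_c^\infty$, integrating by parts under $\rho$ and then under $\gamma$ gives

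$$\mathbf E_\rho[\Lambda\,\mathcal L\phi]=\mathbf E_\rho[\Delta\phi-x\cdot\nabla\phi]=\mathbf E\big[\operatorname{tr}\big(\nabla^2\phi(S)(I-DS)\big)-(S-Z)\cdot\nabla\phi(S)\big].$$

By Cauchy–Schwarz, this is at most

$$(4\mathbf E_\rho\Lambda)^{1/2}\big(\mathbf E_\rho[\|\nabla^2\phi\|^2+\tfrac12|\nabla\phi|^2]\big)^{1/2}\le(4\mathbf E_\rho\Lambda)^{1/2}\,\|\mathcal L\phi\|_2 .$$

Proposition 2(b) now gives $\operatorname{Var}_\rho\Lambda\le4\mathbf E_\rho\Lambda$.

In general, let $X\sim\rho$, and let $X'=X+Z$ with $Z\sim\gamma$ independent of $X$. Given $X'=y$, the density of $X$ is $\rho_y\propto\rho(x)e^{-|x-y|^2/2}$. The same construction applied to $\gamma$ gives $\gamma_y=N(y/2,I/2)$, and $\log(\rho_y/\gamma_y)$ differs from $\Lambda$ by a constant. In the variable $\sqrt2(x-y/2)$, the first case applies to this pair. With the chain rule for the relative entropy KL, we obtain

$$\mathbf E\operatorname{Var}(\Lambda(X)\mid X')\le4\,\mathbf E\,\mathrm{KL}(\rho_{X'}\,\|\,\gamma_{X'})\le4\,\mathbf E_\rho\Lambda .$$

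Let $F(y)=\mathbf E[\Lambda(X)\mid X'=y]$. Then $\nabla F(y)=\operatorname{Cov}(\Lambda(X),X\mid X'=y)$. Since $\operatorname{Cov}(\rho_y)\le I$, we have $|\nabla F(y)|^2\le\operatorname{Var}(\Lambda(X)\mid X'=y)$. Poincaré constants are subadditive under convolution, so

$$\operatorname{Var}F(X')\le(\beta+1)\,\mathbf E\operatorname{Var}(\Lambda(X)\mid X').$$

Adding the two parts of the variance completes the proof. ∎

Until Theorem 9, we assume that $\pi$ is regular. We shall compare $\mu$ with a product of exponential densities.

Let $m_j=\mathbf Eg_j$, and let $b_j$ be the density of $g_j$ at zero. This density is non-increasing and log-concave, so $\frac12\le b_jm_j\le1$. Also $b=-\mathbf E\nabla\log\mu(g)$. Since $\mu$ is non-increasing along each column of $K$, we have $b\in\mathcal W$. By (6), $\max_Bm\le4\min_Bm$ on every block.

On each block, let $w^0$ be the minimiser in (5) at $g=m$. By (6) and (7), $\frac18\le w_j^0m_j\le8$. Define

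$$\mu_0(g)=\prod_jw^0_je^{-w_j^0g_j},\qquad a_j=w_j^0g_j .$$

Let $\zeta_j\in\mathbf R^2$ have $|\zeta_j|^2/2=a_j$ and an independent uniform angle, and let $\zeta=(\zeta_1,\dots,\zeta_{d-1})$. When $g\sim\mu_0$, the vector $\zeta$ is standard Gaussian. When $g\sim\mu$, it has a smooth positive density $\rho(\zeta)\propto\mu(g(\zeta))$, and $\rho/\gamma=\mu/\mu_0$.

The density $\rho$ is log-concave, because $\mu$ is log-concave and non-increasing in each coordinate. Its covariance matrix is diagonal with entries at most 8. By Proposition 2(d), its Poincaré constant is at most $C$. In particular,

$$\operatorname{Var}F(g)\le C\,\mathbf E\sum_j\frac{g_j}{w^0_j}\,(\partial_jF)^2\tag{10}$$

for continuously differentiable Lipschitz $F$. Moreover, Lemma 6 gives

$$\operatorname{Var}\log\frac\mu{\mu_0}(g)\le C\,\mathbf E\log\frac\mu{\mu_0}(g).\tag{11}$$

Now write $-\log\mu_0=\Phi+\sum_B\Psi_B$, where

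$$\Psi_B(g)=\sup_{w\in\mathcal W}\sum_{j\in B}\big[a_j(1-r_j)+\log r_j\big],\qquad r_j=w_j/w_j^0 .\tag{12}$$

**Lemma 7.** *For regular $\pi$ and a block $B$ of length $L$,*
$$\mathbf E\Psi_B\le CL^{1/5},\qquad\mathbf E|\Psi_B-\mathbf E\Psi_B|\le CL^{1/10}.$$

**Proof.** Let $\tilde\Psi$ be the supremum in (12) restricted to $r_j\le8$ for $j\in B$, so that $0\le\tilde\Psi\le\Psi_B$. It suffices to show that

$$\mathbf E(\Psi_B-\tilde\Psi)\le C,\qquad\mathbf E\tilde\Psi\le CL^{1/5},\qquad\operatorname{Var}\tilde\Psi\le C\,\mathbf E\tilde\Psi .$$

*The truncation.* Let $s=L^{-1}\sum_Ba_j$. By (6) and (7), the unrestricted maximiser has $\sum_Ba_jr_j=L$ and $\max_Br\le4\min_Br$. Hence $r_j\le4/s$. So $\Psi_B=\tilde\Psi$ when $s\ge\frac12$, and always $\Psi_B\le L(s+\log(4/s))$.

The variable $s$ is log-concave with mean 1, and $\operatorname{Var}s\le C/L$ by (10). Log-concave variables have exponential tails, so $\mathbf P(s<\frac12)\le Ce^{-c\sqrt L}$. Each $a_j$ has density at most 8, so Jensen's inequality gives $\mathbf E\log_+^2(1/s)\le C$. By Cauchy–Schwarz, $\mathbf E(\Psi_B-\tilde\Psi)\le CLe^{-c\sqrt L}\le C$.

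*The mean.* Here we take $w^0$ to be a member of $\mathcal W$ attaining the minimum for this block, and choose units so that $\frac12\le w_j^0\le1$ on $B$. Put $D=(g-m)\mathbf 1_B$ and $f=w^0-w$. By (10), $\operatorname{Cov}(D)\le CI$.

Write $|f|_J$ for the Euclidean norm of $f$ on a set $J$. By (7) at $g=m$, we have $\sum_Bf_jm_j\le\sum_B(1-r_j)$. So when $r_j\le8$ on $B$, the sum in (12) is at most

$$f\cdot D-\sum_{j\in B}(r_j-1-\log r_j)\le f\cdot D-c\,|f|_B^2 .\tag{13}$$

Let $\ell=\lceil L^{4/5}\rceil$, and split $B$ into intervals $J$ with lengths between $\ell$ and $2\ell$. Let $\Pi_J$ be the orthogonal projection onto the vectors which are supported on $J$ and affine there. Its rank is at most two, so $\mathbf E|\Pi_JD|^2\le C$.

The residual $D^J=D\mathbf 1_J-\Pi_JD$ is orthogonal to affine sequences. Hence $K^{-1}D^J$ vanishes outside $J$, and its entries are bounded in absolute value by

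$$R_J=\sum_{j\in J}\Big|\sum_{i\le j}D_i^J\Big| .$$

Each inner sum is the inner product of $D$ with a vector of squared length at most $2\ell$. Thus $\mathbf ER_J^2\le C\ell^3$. Writing $\kappa(J)=\sum_{j\in J}(Kw)_j$, and $\kappa^0(J)$ for the same sum with $w^0$, we have

$$f\cdot D\le\sum_J|f|_J\,|\Pi_JD|+\sum_J\big(\kappa^0(J)+\kappa(J)\big)R_J .\tag{14}$$

Let $J^+\subseteq B$ be the union of $J$ and its neighbouring intervals. For the first and last intervals, (6) gives $\kappa(J)\le C/L$. For any other, choose a cut-off $\phi$ with $\mathbf 1_J\le\phi\le\mathbf 1_{J^+}$ and $|K\phi|\le C\ell^{-2}\mathbf 1_{J^+}$ coordinatewise. Since $Kw\ge0$,

$$\kappa(J)\le\phi\cdot Kw=\phi\cdot Kw^0-K\phi\cdot f\le\kappa^0(J^+)+C\ell^{-3/2}|f|_{J^+}.$$

Insert these bounds into (14), and absorb the terms involving $f$ into the quadratic term of (13). This gives

$$\tilde\Psi\le C\sum_J\big(|\Pi_JD|^2+\ell^{-3}R_J^2+\kappa^0(J^+)R_J\big)+\frac CL\,(R_{\rm first}+R_{\rm last}).$$

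By (6), $\sum_J\kappa^0(J^+)\le C/L$. Therefore $\mathbf E\tilde\Psi\le C(L/\ell+\ell^{3/2}/L)\le CL^{1/5}$.

*The variance.* Let $r$ be the restricted maximiser. It is unique on $B$, so $\tilde\Psi$ is continuously differentiable, with $\partial_j\tilde\Psi=w_j^0(1-r_j)$ for $j\in B$. By (10),

$$\operatorname{Var}\tilde\Psi\le C\,\mathbf E\sum_{j\in B}a_j(1-r_j)^2 .$$

Since $\mathcal W$ is closed under geometric means, $r^{1-\epsilon}$ is also feasible. Differentiating at $\epsilon=0$ gives $\sum_B\log r_j\ge\sum_Ba_jr_j\log r_j$. Hence

$$\tilde\Psi\ge\sum_{j\in B}a_j(1-r_j+r_j\log r_j)\ge\frac1{16}\sum_{j\in B}a_j(1-r_j)^2,$$

and the variance bound follows. ∎

It remains to handle the mean coordinate, which $f_0^*$ ignores. Let $\lambda(\cdot\mid g)$ be the conditional density of $\bar X$ given the spacings.

**Lemma 8.** *For regular $\pi$, there is $\sigma>0$ such that $\mathbf E\,|\log(\sigma\lambda(\bar X\mid g))|\le C\log d$.*

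**Proof.** Translate along $\mathbf 1=(1,\dots,1)$ so that $\mathbf E\bar X=0$. Let $\sigma$ be the mean absolute deviation of $\bar X$ about its median, so that $\mathbf E|\bar X|\le2\sigma$. By exchangeability, the conditional means of $X$, given that $\bar X$ is above or below its median, are $\pm\sigma\mathbf 1$.

Integration by parts gives $\mathbf E\nabla V(X)=0$ and $\mathbf E[X\cdot\nabla V(X)]=d$. Convexity then gives $\mathbf EV(X)\le\inf V+d$, and Jensen's inequality gives $V(\pm\sigma\mathbf 1)\le\inf V+2d$. By convexity again,

$$\pm\sigma\,\mathbf 1\cdot\nabla V(x)\le V(\pm\sigma\mathbf 1)-V(x)+x\cdot\nabla V(x)\le2d+x\cdot\nabla V(x).$$

Thus $\sigma\,\mathbf E|\mathbf 1\cdot\nabla V(X)|\le3d$.

Put $Z=\sigma\lambda(\bar X\mid g)$. Since

$$\sup_t\lambda(t\mid g)\le\int|\partial_t\lambda(t\mid g)|\,dt=\mathbf E\big[\,|\mathbf 1\cdot\nabla V(X)|\ \big|\ g\big],$$

we have $\mathbf EZ\le3d$. In the other direction, for every $\epsilon>0$,

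$$\mathbf P(Z\le\epsilon^2)\le\mathbf P(|\bar X|>\sigma/\epsilon)+\frac{2\sigma}\epsilon\cdot\frac{\epsilon^2}\sigma\le4\epsilon .$$

These two bounds give the result. ∎

We can now prove the upper bound in (1).

**Theorem 9.** *For every exchangeable log-concave density $\pi$ on $\mathbf R^d$, the spacings factor (5) satisfies $\tau(f_0^*,\pi)\le Cd^{1/5}$.*

**Proof.** Suppose first that $\pi$ is regular. Since $\log(\mu/\mu_0)=\log\mu+\Phi+\sum_B\Psi_B$, Lemmas 5 and 7 give $\mathbf E\log(\mu/\mu_0)\le Cd^{1/5}$. By (11), the variance of $\log(\mu/\mu_0)$ is also at most $Cd^{1/5}$. Now

$$H=\sum_B\Psi_B(g)-\log\frac\mu{\mu_0}(g)-\log\lambda(\bar X\mid g)+\text{constant}.$$

By Lemmas 7 and 8, there is therefore a number $h_0$ such that

$$\mathbf E|H-h_0|\le C\Big(\sum_B|B|^{1/10}+d^{1/10}+\log d\Big)\le Cd^{1/10}.$$

Markov's inequality gives

$$\mathbf P\big(|H-h_0|\le Cd^{1/10}\big)\ge\tfrac12 .\tag{15}$$

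For general $\pi$, apply (15) to the regular approximations of Section 2. The laws of $H$ converge, so the centres $h_0$ stay bounded. Passing to a subsequence gives (15) for $\pi$ itself. Lemma 4 and Proposition 1(c) complete the proof. ∎

**Remark.** Proposition 2(d) enters only through (10) and (11), and the proof depends polynomially on its constant. The earlier bound of Klartag (2023), with $C\log N$ in place of $C$, would give Theorem 9 up to a power of $\log d$.

## 6. A lower bound for all factorisations.

We now show that no factor, symmetric or not, improves on the order $d^{1/5}$. The construction follows Assouad's method from estimation theory (see Tsybakov, 2009).

**Theorem 10.** *For every factor $f_0$ on $\mathbf R^d$, there is a log-concave density $\rho$ on $[0,1]$ such that $\pi(x)=\prod_j\rho(x_j)$ has $\tau(f_0,\pi)\ge cd^{1/5}$.*

**Proof.** Since $\tau\ge1$, we may assume that $d$ is large. Let $M=\lceil d^{1/5}\rceil$. Fix a non-zero smooth function $\psi$, supported in $(0,1)$, with $\int\psi=0$ and $|\psi''|\le1$. For $\theta\in\{-1,1\}^M$ put

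$$\rho_\theta(t)=\tfrac67(1+t-t^2)+M^{-2}\sum_{i=1}^M\theta_i\,\psi(Mt-i+1),\qquad0\le t\le1 .$$

Each $\rho_\theta$ is a concave density on $[0,1]$, hence log-concave, with values between $\frac12$ and 2. By Proposition 1(a), it suffices to show that the average over $\theta$ of $\operatorname{Var}_\theta H$ is at least $cM$. We may assume that all these variances are finite.

Let $\mathcal J$ record, for every coordinate of $X$, which bin $[(i-1)/M,i/M)$ contains it. The law of $\mathcal J$ does not depend on $\theta$. Given $\mathcal J$, the groups $X^{(1)},\dots,X^{(M)}$ of coordinates in the different bins are independent. The $i$th group has density $P_{i,+}$ or $P_{i,-}$, according to the sign of $\theta_i$. Up to a function of $\mathcal J$,

$$H=\log f_0(X)-\sum_i\log P_{i,\theta_i}(X^{(i)}).$$

The function $F_i=\mathbf E_\theta[\log f_0(X)\mid X^{(i)},\mathcal J]$ does not depend on $\theta_i$. Centred functions of different groups are orthogonal, so Bessel's inequality gives

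$$\operatorname{Var}_\theta(H\mid\mathcal J)\ge\sum_i\operatorname{Var}_{P_{i,\theta_i}}\big(F_i-\log P_{i,\theta_i}\big).\tag{16}$$

Let $\Lambda_i=\log(P_{i,+}/P_{i,-})$. Using $y^2+z^2\ge\frac12(y-z)^2$, we can eliminate $F_i$:

$$\sum_\pm\operatorname{Var}_{P_{i,\pm}}\big(F_i-\log P_{i,\pm}\big)\ge\frac12\inf_{b\in\mathbf R}\int(\Lambda_i-b)^2\min(P_{i,+},P_{i,-}).\tag{17}$$

With probability at least $\frac12$, the number $n_i$ of coordinates in bin $i$ lies between $d/(2M)$ and $2d/M$. Suppose that it does. Under $P_{i,+}$, the variable $\Lambda_i$ is a sum of $n_i$ i.i.d. terms. Each term is bounded by $CM^{-2}$, has mean in $[0,CM^{-4}]$, and has variance between $cM^{-4}$ and $CM^{-4}$.

Since $c\le n_iM^{-4}\le C$, the Berry–Esseen theorem shows that $\Lambda_i$ falls in each of $[-2,-1]$ and $[1,2]$ with probability at least $c$. On both events $\min(P_{i,+},P_{i,-})\ge e^{-2}P_{i,+}$. For any $b$, we have $|\Lambda_i-b|\ge1$ on at least one of them. So the right side of (17) is at least $c$.

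Averaging (16) over $\theta$ and $\mathcal J$ now gives the bound $cM$. ∎

**Remark.** The same argument shows that the order $k$ in Theorem 3 cannot be improved by any factor when $G=O(d_1)\times\dots\times O(d_k)$. Take the groups to be the $k$ sets of coordinates, with no conditioning, and let $P_{i,\pm}=N\big(0,(1\pm\frac12d_i^{-1/2})I\big)$. The right side of (17) is positive for each $d_i$. It stays bounded below as $d_i\to\infty$, because $\Lambda_i$ has a non-degenerate normal limit. Hence some such target has $\tau\ge ck$. The case $d_1=\dots=d_k=1$ is the group of sign changes.

## 7. Conclusion.

For log-concave targets, the best worst-case relaxation time of a simple slice sampler has order $d$ under sign changes, order $d^{1/5}$ under permutations, and order 1 under rotations. The polar factor owes its success to cancelling a Jacobian, and Theorem 3 extends that mechanism to every compact group of orthogonal maps. Theorem 9 rests on a second mechanism: a finite symmetry, combined with log-concavity, can restrict the target so much that one envelope fits the whole class.

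These results concern iterations of the exact sampler. We have not given an efficient implementation of step (ii) for the spacings factor. Our total variation bounds assume a warm start, and the constant in Theorem 9 has not been computed. It would be useful to know whether the gain survives in a hybrid sampler, as it does for the polar factor (Rudolf and Schär, 2026). The optimal order for a general finite group also remains open.
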